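\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\begin{document}

\begin{center}
{\Large A short proof of the asymptotic normality of kernel density estimators for reversible Markov chains}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\textbf{Abstract}
\end{center}

We give an elementary proof of the central limit theorem of Longla, Peligrad and Sang for kernel density estimators of a stationary reversible Markov chain. One inequality between characteristic functions, obtained from two applications of the Cauchy--Schwarz inequality, reduces the theorem to the independent case. The proof uses neither martingales nor spectral measures, and it weakens the bandwidth condition from $nb_n^4\to\infty$ to $nb_n\to\infty$.

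\section{Introduction and main results}

For an independent sample, the asymptotic normality of the kernel density estimator of Rosenblatt (1956) is a short computation (Parzen, 1962). The same limit holds for many dependent sequences, for instance under strong mixing (Bosq et al., 1999) and for functions of i.i.d.\ variables (Wu et al., 2010), but the proofs are much longer.

For reversible Markov chains the result is due to Longla, Peligrad and Sang (2015), whose assumptions involve only the laws of pairs of observations. They first derive monotonicity properties of covariances from the spectral theorem. With these, a martingale approximation and the martingale central limit theorem, they prove a limit theorem for triangular arrays. Applying it requires estimates on the covariances of the summands, on the covariances of their squares, and on their fourth moments. The array theorem was later applied to regression by Longla (2017). We know of no other proof of the result on density estimation. The purpose of this note is to obtain it by a direct comparison with an independent sample.

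Throughout, $(X_k)_{k\in\mathbb Z}$ is a real-valued stationary Markov chain which is reversible, that is, $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. The law $\pi$ of $X_0$ has a density $f$, estimated by
\[
\hat f_n(x)=\frac1{nb_n}\sum_{k=1}^nK\Big(\frac{x-X_k}{b_n}\Big),\qquad 0<b_n\to0 .
\]
Dependence is measured by
\[
H_k(u,v)=\cov(\mathbf 1_{\{X_0>u\}},\mathbf 1_{\{X_k>v\}}),\qquad
\eta_k=\iint|H_k(u,v)|\,du\,dv ,
\]
and we require
\begin{equation}\label{eta}
\sum_{k>t}\eta_k=o(t^{-3})\quad\text{as }t\to\infty .
\end{equation}
At the points $x_1,\dots,x_m$ where $f$ is estimated, we require that
\begin{equation}\label{local}
(X_0,X_2)\text{ has a density }f_2\text{ bounded in a neighborhood of each }(x_j,x_j).
\end{equation}
The assumption on the kernel is the following.

\medskip\noindent\textbf{Condition K.} $K$ is a symmetric Lipschitz probability density, nonincreasing on $[0,\infty)$.

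\begin{theorem}\label{main}
Let $(X_k)$ be a stationary reversible Markov chain with marginal density $f$. Assume (\ref{eta}), Condition K, $b_n\to0$ and $nb_n\to\infty$. Let $x_1,\dots,x_m$ be distinct points at which $f$ is continuous and positive, and for which (\ref{local}) holds. Then
\[
\sqrt{nb_n}\left(\frac{\hat f_n(x_j)-\E\hat f_n(x_j)}{(\hat f_n(x_j)\int K^2(u)\,du)^{1/2}},\ 1\le j\le m\right)\Rightarrow N(0,I_m).
\]
\end{theorem}

This contains Theorem 1 of Longla et al.\ (2015). They assume $\eta_k\le1/(k^4l(k))$ with $l$ slowly varying and increasing to infinity, which implies (\ref{eta}). They assume $nb_n^4\to\infty$, which implies $nb_n\to\infty$. Their kernel satisfies Condition K and is moreover differentiable, with $u^2K(u)\to0$. Finally, they assume that $f_2$ is locally bounded around every $(x_j,x_p)$, which implies (\ref{local}). The formula they display for this last assumption has the same increment in both coordinates, whereas their proof uses a bound on a full square. We take local boundedness in the latter, usual, sense. The Appendix shows that the theorem would be false otherwise.

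Their Remark 3, on mixing coefficients, also follows. Put $\bar\alpha_k=2\sup_{u,v}|H_k(u,v)|$. This is at most twice the strong mixing coefficient of the pair $(X_0,X_k)$.

\begin{remark}\label{mix}
In Theorem \ref{main}, the assumption $\sum_kk\bar\alpha_k<\infty$ can take the place of (\ref{eta}).
\end{remark}

The step that shortens the proof is Theorem \ref{compare} below. It plays the role for reversible chains that the inequality of Newman (1980) plays for associated variables. We have not seen it stated before, but its ingredients are known. Writing a characteristic function through iterates of a perturbed transition operator goes back to Nagaev (1957). Lemma \ref{dual} is the $H_1$--$H_{-1}$ duality of Kipnis and Varadhan (1986), for the two-step chain. An energy bound like (\ref{energy}), for sums stopped at a geometric time, is used by Brown, Rosenthal and Zhou (2026, proof of Lemma 2.4) to solve the Poisson equation. In Section 3, the idea of taking the smaller of two covariance bounds, one from $f_2$ and one from $\eta_k$, is that of Longla et al.\ (2015). All these ingredients are proved below.

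We write $\Rightarrow$ for convergence in law, and $c\ll d$ when $c\le Cd$ with $C$ independent of $n$ and of the lag $k$. For complex variables, $\cov(U,W)=\E(U\overline W)-\E U\,\E\overline W$.

\section{Technical results}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of the complex space $\mathbb L_2(\pi)$, and write $\pi(w)=\int w\,d\pi$. The transition operator $Qw(x)=\E(w(X_1)\mid X_0=x)$ is a contraction of this space, and $\pi(Qw)=\pi(w)$. By reversibility, $Q$ is self-adjoint.

\begin{lemma}\label{dual}
Let $h,w\in\mathbb L_2(\pi)$, and suppose that $V=\sum_{k\ge1}\|Q^kh\|^2$ is finite. Then
\[
|\pi(h\,Qw)|^2\le V\,(\|w\|^2-\|Qw\|^2).
\]
\end{lemma}

\noindent\textbf{Proof.} The form $\mathcal E(v,w)=\langle(I-Q^2)v,w\rangle$ is Hermitian, and $\mathcal E(w,w)=\|w\|^2-\|Qw\|^2\ge0$. Put $v_N=\sum_{k=1}^NQ^{2k-1}h$. Then $(I-Q^2)v_N=Qh-Q^{2N+1}h$, and so
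\[
\mathcal E(v_N,v_N)=\sum_{k=1}^N\big(\|Q^kh\|^2-\|Q^{N+k}h\|^2\big)\le V .
\]
The Cauchy--Schwarz inequality for $\mathcal E$ gives $|\mathcal E(v_N,\bar w)|^2\le V(\|w\|^2-\|Qw\|^2)$. Since $V<\infty$, we have $\|Q^{2N+1}h\|\to0$. Hence $\mathcal E(v_N,\bar w)\to\langle Qh,\bar w\rangle=\pi(h\,Qw)$. $\square$

\medskip
We can now compare the chain with an independent sample from $\pi$.

\begin{theorem}\label{compare}
Let $(X_k)$ be a stationary reversible Markov chain and $\varphi$ a measurable complex function with $|\varphi|\le1$. Put $\mu=\pi(\varphi)$ and $h=\varphi-\mu$. Then, for every $n\ge1$,
\[
\Big|\E\prod_{k=1}^n\varphi(X_k)-\mu^n\Big|^2\le n\sum_{k\ge1}\|Q^kh\|^2 .
\]
\end{theorem}

\noindent\textbf{Proof.} We may assume that $V=\sum_{k\ge1}\|Q^kh\|^2$ is finite. Define $w_1=\varphi$ and $w_{k+1}=\varphi\,Qw_k$. By the Markov property, $\pi(w_n)=\E\prod_{k=1}^n\varphi(X_k)$. Since $\pi(w_{k+1})=\mu\,\pi(w_k)+\pi(h\,Qw_k)$ and $|\mu|\le1$,
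\[
|\pi(w_n)-\mu^n|\le\sum_{k=1}^{n-1}|\pi(h\,Qw_k)| .
\]
Since $\|w_{k+1}\|\le\|Qw_k\|$,
\begin{equation}\label{energy}
\sum_{k=1}^{n-1}\big(\|w_k\|^2-\|Qw_k\|^2\big)\le\sum_{k=1}^{n-1}\big(\|w_k\|^2-\|w_{k+1}\|^2\big)\le1 .
\end{equation}
The Cauchy--Schwarz inequality, Lemma \ref{dual} and (\ref{energy}) now give
\[
|\pi(w_n)-\mu^n|^2\le n\sum_{k=1}^{n-1}|\pi(h\,Qw_k)|^2\le nV.\qquad\square
\]

\section{Proof of Theorem \ref{main}}

Write $b=b_n$ and $K_j(u)=K((x_j-u)/b)$. Choose $M>0$ so small that the intervals $J_j=(x_j-M,x_j+M)$ are disjoint, $f$ is bounded on each $J_j$, and $f_2$ is bounded on each $J_j\times J_j$. By monotonicity, $tK(t)\le2\int_{t/2}^\infty K\to0$ as $t\to\infty$. Therefore
\[
0\le K_j\le K(M/b)=o(b)\quad\text{outside }J_j .
\]
In particular $K_jK_p\le K(0)K(M/b)$ everywhere when $j\ne p$. On $J_j$ we substitute $u=x_j-bt$ and use dominated convergence. This yields the classical relations
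\begin{equation}\label{moments}
\frac{\pi(K_j)}b\to f(x_j),\qquad\frac{\pi(K_j^2)}b\to f(x_j)\int K^2,\qquad\frac{\pi(K_jK_p)}b\to0\quad(j\ne p).
\end{equation}
Splitting according to whether $(X_0,X_2)$ lies in $J_j\times J_j$, we also get
\begin{equation}\label{twostep}
\|QK_j\|^2=\E\big(K_j(X_0)K_j(X_2)\big)\le b^2\sup_{J_j\times J_j}f_2+2K(M/b)\,\pi(K_j)\ll b^2 .
\end{equation}

Fix $\lambda\in\mathbb R^m$. Let $Z_n$ be the vector with coordinates $\sqrt{nb}\,(\hat f_n(x_j)-\E\hat f_n(x_j))$, and set
\[
g=\frac1{\sqrt{nb}}\sum_{j=1}^m\lambda_j\big(K_j-\pi(K_j)\big),\qquad\varphi=e^{ig},\qquad\mu=\pi(\varphi),\qquad h=\varphi-\mu .
\]
Then $e^{i\lambda\cdot Z_n}=\prod_{k=1}^n\varphi(X_k)$. We have $\pi(g)=0$, $\sup|g|\ll(nb)^{-1/2}\to0$ and, by (\ref{moments}),
\[
n\,\pi(g^2)\to\sigma^2:=\sum_{j=1}^m\lambda_j^2f(x_j)\int K^2 .
\]
Taylor's formula gives $\mu=1-\sigma^2/(2n)+o(1/n)$, so that
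\begin{equation}\label{iid}
\mu^n\to e^{-\sigma^2/2}.
\end{equation}

To apply Theorem \ref{compare} we bound $\|Q^kh\|^2$, for $k\ge1$, in two ways. First, $Qh$ is the function $Q(\varphi-1)$ minus its mean, and $|\varphi-1|\le|g|$. So, by (\ref{moments}) and (\ref{twostep}),
\begin{equation}\label{near}
\|Q^kh\|^2\le\|Qh\|^2\le\|Q(\varphi-1)\|^2\le\big\|Q|g|\big\|^2\ll\frac bn .
\end{equation}
Second, $\varphi$ is Lipschitz and $|\varphi'|=|g'|\ll(nb^3)^{-1/2}$ almost everywhere. Also $\varphi'$ is integrable, because $\int|K'|=2K(0)$. Thus $\varphi(x)=\varphi(-\infty)+\int\varphi'(u)\mathbf 1_{\{x>u\}}du$. Self-adjointness and Fubini's theorem give Hoeffding's identity in the form
\begin{equation}\label{hoeff}
\|Q^kh\|^2=\cov\big(\varphi(X_0),\varphi(X_{2k})\big)=\iint\varphi'(u)\overline{\varphi'(v)}\,H_{2k}(u,v)\,du\,dv ,
\end{equation}
and therefore
\begin{equation}\label{far}
\|Q^kh\|^2\ll\frac{\eta_{2k}}{nb^3}.
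\end{equation}
Let $\varepsilon>0$. Using (\ref{near}) for $k\le\varepsilon/b$, (\ref{far}) for $k>\varepsilon/b$, and then (\ref{eta}), we obtain
\begin{equation}\label{sum}
n\sum_{k\ge1}\|Q^kh\|^2\ll\varepsilon+b^{-3}\sum_{k>\varepsilon/b}\eta_k=\varepsilon+o(1).
\end{equation}
The implied constant does not depend on $\varepsilon$, so the left side tends to $0$.

Theorem \ref{compare} and (\ref{iid}) now show that $\E e^{i\lambda\cdot Z_n}\to e^{-\sigma^2/2}$ for every $\lambda$. By L\'evy's continuity theorem, $Z_n$ converges in law to a vector of independent centered normal variables with variances $f(x_j)\int K^2$. In particular $\hat f_n(x_j)-\E\hat f_n(x_j)\to0$ in probability, while $\E\hat f_n(x_j)\to f(x_j)>0$ by (\ref{moments}). Hence $\hat f_n(x_j)\to f(x_j)$ in probability, and Slutsky's lemma completes the proof. $\square$

\bigskip\noindent\textbf{Proof of Remark \ref{mix}.} Since $\int|\varphi'|\ll(nb)^{-1/2}$, identity (\ref{hoeff}) also gives $\|Q^kh\|^2\ll\bar\alpha_{2k}/(nb)$. With this bound in place of (\ref{far}), the tail term in (\ref{sum}) becomes
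\[
b^{-1}\sum_{k>\varepsilon/b}\bar\alpha_k\le\varepsilon^{-1}\sum_{k>\varepsilon/b}k\bar\alpha_k\to0 .
\]
The rest of the proof is unchanged. $\square$

\section{Appendix}

\textbf{The meaning of local boundedness.} This section is not used in the proofs. Display (5) of Longla et al.\ (2015) reads $\sup_{|a|<M}|f_2(x_j+a,x_p+a)|<C_M$. Taken literally, it restricts $f_2$ only on a Lebesgue null set, so every joint density has a version satisfying it. The following example shows that this reading does not suffice for the theorem.

Let $\pi$ be uniform on $(-1,1)$, let $x_1=-x_2=1/2$, let $K$ be the normal kernel, and take $b=n^{-1/5}$. Partition $(-1,1)\setminus\{x_1,x_2\}$, up to a null set and symmetrically about $0$, into countably many intervals, each of length at most the square of its distance to $\{x_1,x_2\}$. Let $T$ be the Markov operator which sends a point of an interval $A$ to a uniform point of $-A$, and put $Qw=\frac12Tw+\frac12\pi(w)$. This chain is reversible and has a transition density. On centered functions $Q^k=2^{-k}T^k$, so $\eta_k\ll2^{-k}$ and $\hat f_n(x_j)$ is consistent.

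The function $G=K_1-K_2$ is odd, and $\|G\|^2\sim b\int K^2$. Its oscillation on each interval of the partition is at most $2b\sup_tt^2|K'(t)|$. Hence $\|TG+G\|\ll b=o(\|G\|)$. The correlation of $G(X_0)$ and $G(X_k)$ therefore tends to $(-1/2)^k$, and its modulus is at most $2^{-k}$. Consequently
\[
\mathrm{var}\Big(\frac1{\sqrt n\,\|G\|}\sum_{k=1}^nG(X_k)\Big)\to1+2\sum_{k\ge1}(-1/2)^k=\frac13 .
\]
The conclusion of Theorem \ref{main} would make this normalized sum converge in law to $N(0,1)$, which Fatou's lemma rules out.

\begin{thebibliography}{99}
\bibitem{BMP} Bosq, D., Merlev\`ede, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. \emph{J. Multivariate Anal.} 68, 78--95.
\bibitem{BRZ} Brown, A., Rosenthal, J. S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.
\bibitem{KV} Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.
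\bibitem{L} Longla, M. (2017). Remarks on limit theorems for reversible Markov processes and their applications. arXiv:1310.8239.
\bibitem{LPS} Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.
\bibitem{Na} Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.} 2, 378--406.
\bibitem{Ne} Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.
\bibitem{P} Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1065--1076.
\bibitem{R} Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \emph{Ann. Math. Statist.} 27, 832--837.
\bibitem{W} Wu, W. B., Huang, Y. and Huang, Y. (2010). Kernel estimation for time series: an asymptotic theory. \emph{Stochastic Process. Appl.} 120, 2412--2431.
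\end{thebibliography}

\end{document}
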